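# Stationarity can replace randomization in sequential prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a randomized strategy for predicting a sequence over a finite alphabet has some property almost surely, whatever the opponent does. We show that a single nonrandomized strategy then has the same property, almost surely, for every stationary process. With $M$ possible outcomes, a failure probability $\delta$ becomes $(1+o(1))\ln M/\ln(1/\delta)$, and this is best possible. For almost sure properties, almost every fixed table of random numbers, indexed by the observed past, provides such a strategy. For real valued processes and finitely many actions we give a nonrandomized method of combining experts under any bounded loss, and we determine the order of the price of not randomizing.

## 1 Introduction

A fruitful way to predict a time series of unknown distribution is to borrow an algorithm from the theory of individual sequences. When the loss is not convex, these algorithms toss coins. Cover [7] observed that they must, since every nonrandomized rule for guessing bits is wrong at every step on some sequence. We ask whether the coins are still needed when the data are known to be stationary, and nothing else is known.

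In round $i=1,2,\ldots$ the predictor sees side information $x_i$ from a Polish space $\mathcal X$, chooses an action $a_i$ from a countable, enumerated set $\mathcal A$, and then sees an outcome $y_i\in\mathcal Y$. There is no side information if $\mathcal X$ is a single point. We write $z_i=(x_i,y_i)$ and $z_s^t=(z_s,\ldots,z_t)$, which is empty if $t<s$. A *history* is a finite sequence $h=(x_1,a_1,y_1,\ldots,x_n,a_n,y_n)$, and a *play* is an infinite one.

A *randomized strategy* is a Borel kernel $p(a|h,x)$. A *nonrandomized strategy* is a sequence $g=\{g_i\}$ of universally measurable functions, with $a_i=g_i(z_1^{i-1},x_i)$. An *opponent* is a sequence of functions that determine $(x_i,y_i)$ from $a_1^{i-1}$. We describe a performance guarantee by the set of plays on which it fails.

**Definition 1** *Let $F$ be a Borel set of plays. The* failure probability $\overline{\mathbf P}_p(F)$ *of a randomized strategy $p$ is the supremum, over all opponents, of the probability that the play belongs to $F$. For a nonrandomized strategy $g$ and a process $Z_i=(X_i,Y_i)$, we denote by $\mathbf P_g(F)$ the probability that the play of $g$ on $Z_1,Z_2,\ldots$ belongs to $F$.*

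Hannan consistency [13], Blackwell's approachability [4], and almost sure bounds on external and internal regret are all statements of the form $\overline{\mathbf P}_p(F)=0$; see Cesa-Bianchi and Lugosi [6].

Some limiting guarantees are known to be attainable without randomization. Algoet [1] showed that the optimal limit of the average loss can be reached for stationary ergodic processes. For guessing bits, Györfi, Lugosi, and Morvai [12] gave a simple randomized scheme that reaches this limit and also has regret $O(\sqrt{\log n/n})$ with respect to its experts. Györfi and Lugosi [11], whose paper is our starting point, regarded the randomization as a drawback. They removed it by thresholding a predictor designed for the squared loss; see also Nobel [17]. Their argument relies on convergence to the conditional expectation, which has no rate valid for all ergodic processes. It therefore preserves the limit but not the regret bound. In the different setting of learning from independent samples, Noarov and Roth [16] recently removed randomization from multicalibration at the optimal rate.

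We show that for finitely many outcomes *every* almost sure guarantee can be kept, with no assumption of ergodicity or mixing. We know of no earlier result of this generality. The strategies make no attempt to learn the law of the process. They use the fact that the predictor can simulate copies of itself started at times $2,3,\ldots$, and that under stationarity all copies have the same distribution of performance. The data can defeat one copy, but we arrange that they cannot defeat many.

Section 2 proves this principle and shows that its rate and its moment condition are exact. Section 3 shows that, for finite alphabets, almost every way of fixing the random numbers in advance works for all stationary processes at once. Section 4 treats real valued outcomes and gives an oracle inequality and the minimax regret of nonrandomized strategies. Throughout, the outcome is revealed after every round; bandit feedback is not covered.

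## 2 Derandomization by balancing over starting times

In this section $\mathcal Y$ is countable, and $\pi$ is a probability distribution on $\mathcal Y$ with $\pi(y)>0$ for all $y$. For a stationary process put

$$H_\pi=\mathbf E\ln\frac1{\pi(Y_1)}.$$

If $\mathcal Y$ has $M$ elements and $\pi$ is uniform, then $H_\pi=\ln M$ for every process.

Fix a randomized strategy $p$. A *test* is a universally measurable function $K$ from histories to $[1,\infty]$ such that $K(\emptyset)<\infty$ and

$$\sum_a p(a|h,x)\,K(h,x,a,y)\le K(h)\qquad\text{for all }h,x,y, \tag{1}$$

where $0\cdot\infty=0$. Tests are the capital processes of Ville [21] and of Shafer and Vovk [19]. A test stays finite as long as only actions of positive probability are used.

Given a test, we define a nonrandomized strategy $g$ by induction. Suppose that $g_1,\ldots,g_{n-1}$ are defined. For a data string $v$ of length less than $n$, let $K(v)$ be the value of $K$ at the history produced by running $g$ on $v$. Put

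$$r(z_s^t)=K(z_s^t)/K(z_s^{t-1}).$$

This is the factor by which the test grows at time $t$ for the copy of $g$ started at time $s$. Given $z_1^{n-1}$ and $x_n$, let $h$ be the history produced by $g$ on $z_1^{n-1}$, and define the weights

$$w_n(y)=\pi(y)\prod_{s=2}^n r\big(z_s^{n-1},(x_n,y)\big).$$

Let $g_n(z_1^{n-1},x_n)$ be the first action $a$ such that $p(a|h,x_n)>0$ and

$$\sum_y w_n(y)\,\frac{K(h,x_n,a,y)}{K(h)}\le1. \tag{2}$$

Such an action exists. Indeed, by (1), the $p$-average of the left-hand side is at most $\sum_yw_n(y)$. This sum equals 1 if $n=1$. For $n>1$ it is at most 1, by (2) for the choice of $g_{n-1}(z_2^{n-1},x_n)$. We call $g$ the *balancing strategy* of $K$.

**Theorem 1** *Let $p$ be a randomized strategy and let $F$ be a Borel set of plays.*

*(a) If $\overline{\mathbf P}_p(F)=0$, then there is a nonrandomized strategy $g$ such that $\mathbf P_g(F)=0$ for every stationary process with $H_\pi<\infty$. If $\mathcal Y$ is finite, this covers all stationary processes.*

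*(b) If $\overline{\mathbf P}_p(F)<\delta$ and $\lambda>0$, then there is a nonrandomized strategy $g$ such that, for every stationary process,*

$$\mathbf P_g(F)\le\frac{H_\pi+\ln(1+\lambda\delta)}{\ln(1+\lambda)}.$$

*For $M\ge2$ outcomes, uniform $\pi$, and $\lambda=1/(\delta\ln(1/\delta))$, the bound is $(1+o(1))\ln M/\ln(1/\delta)$ as $\delta\to0$.*

The proof rests on two lemmas. The first is where stationarity enters. The choice (2) is the method of conditional expectations of Erdős and Selfridge [8], applied across starting times. Exchanging forward and backward averages is a device familiar from Bailey [2].

**Lemma 1** *For the balancing strategy of a test $K$, every stationary process, and every $n$,*

$$\mathbf E\ln K(Z_1^n)\le\ln K(\emptyset)+H_\pi .$$

**Proof.** Keeping only the term $y=y_n$ in (2) gives, for every data string,

$$\sum_{s=1}^n\ln r(z_s^n)\le\ln\frac1{\pi(y_n)}. \tag{3}$$

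We may assume $H_\pi<\infty$. Let $\kappa_i=\mathbf E\ln K(Z_1^i)\ge0$, and suppose inductively that $\kappa_0,\ldots,\kappa_{n-1}$ are finite. By stationarity, for $s\ge2$ the variable $\ln r(Z_s^n)$ is integrable with mean $\kappa_{n-s+1}-\kappa_{n-s}$. These means add up to $\kappa_{n-1}-\kappa_0$. Taking expectations in (3) therefore gives

$$(\kappa_n-\kappa_{n-1})+(\kappa_{n-1}-\kappa_0)\le H_\pi.\qquad\square$$

The second lemma turns a guarantee into a test. It follows from a theorem of Maitra, Purves, and Sudderth [15], which we now state. Let $S$ be a Polish space and let $\Gamma\subset S\times\mathcal P(S)$ be a Borel set with nonempty sections, where $\mathcal P(S)$ is the space of distributions on $S$. Starting from a given state, a player repeatedly and measurably chooses the distribution of the next state from the section of $\Gamma$ at the current state. Let $\mu(A)$ be the supremum of the probabilities that the player can give to a set $A\subset S^{\mathbb N}$. Then, for every analytic $A$,

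$$\mu(A)=\inf\big\{\mu(\{\tau<\infty\}):\ \tau\text{ is a Borel stopping time and }A\subset\{\tau<\infty\}\big\}. \tag{4}$$

**Lemma 2** *If $\overline{\mathbf P}_p(F)<\delta$, then there is a universally measurable function $u$ from histories to $[0,1]$ that satisfies (1), has $u(\emptyset)<\delta$, and is eventually equal to 1 along every play in $F$.*

**Proof.** Let $S$ be the space of histories. At $h$, let the player choose $(x,y)$ and move to $(h,x,a,y)$ with probability $p(a|h,x)$. The resulting $\Gamma$ is an injective Borel image of $S\times\mathcal X\times\mathcal Y$, so it is Borel. Any opponent reaches only countably many histories, so measurability does not restrict it. Thus the player and the opponents generate the same distributions of plays.

By (4), there is a Borel set $B$ of histories, closed under extension, such that every play in $F$ enters $B$ and $\overline{\mathbf P}_p(\text{the play enters }B)<\delta$. Put $u_0=I_B$ and

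$$u_{m+1}(h)=\sup_{x,y}\sum_ap(a|h,x)\,u_m(h,x,a,y).$$

By induction, $u_m(h)$ is the supremum over opponents of the probability of being in $B$ after $m$ further rounds. The functions $u_m$ are upper semianalytic, hence universally measurable [3, Chapter 7]. They increase to a limit $u$ with $u=1$ on $B$ and $u(\emptyset)<\delta$. Monotone convergence gives (1). $\square$

**Proof of Theorem 1.** For (b), use the balancing strategy of $K=1+\lambda u$. On $F$ the test is eventually $1+\lambda$, and $\ln K\ge0$ always. By Fatou's lemma and Lemma 1,

$$\mathbf P_g(F)\ln(1+\lambda)\le\liminf_{n\to\infty}\mathbf E\ln K(Z_1^n)\le\ln(1+\lambda\delta)+H_\pi.$$

For (a), let $u^{(k)}$ be given by Lemma 2 with $\delta=2^{-k}$, and put $K=1+\sum_{k\ge1}u^{(k)}$. This is a test with $K(\emptyset)\le2$, and it tends to infinity along every play in $F$. For its balancing strategy, $\mathbf E\liminf_n\ln K(Z_1^n)\le\ln2+H_\pi<\infty$. Hence $\mathbf P_g(F)=0$. $\square$

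A countable union of sets of failure probability zero has failure probability zero. One nonrandomized strategy can therefore keep any countable list of almost sure guarantees of $p$. For example, it can obey the law of the iterated logarithm for coins that it never tosses.

**Corollary 1** *Let $\mathcal Y$ be finite and let $\ell:\mathcal A\times\mathcal Y\to[0,1]$. For every randomized strategy $p$ there is a nonrandomized strategy whose actions $a_i$ and histories $h_i$ satisfy, for every stationary process,*

$$\limsup_{n\to\infty}\frac{\left|\sum_{i=1}^n\Big(\ell(a_i,Y_i)-\sum_ap(a|h_{i-1},X_i)\,\ell(a,Y_i)\Big)\right|}{\sqrt{(n/2)\ln\ln n}}\le1\qquad\textit{almost surely.}$$

**Proof.** When $p$ plays against any opponent, the summands are martingale differences, each lying in a predictable interval of length one. The inequality then holds almost surely, by Hoeffding's lemma and the upper half of the law of the iterated logarithm. Apply Theorem 1(a). $\square$

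The next result shows that the rate, the moment condition, and the notion of opponent in Theorem 1 cannot be improved. For part (b), note that when $\mathcal Y=\{1,2,\ldots\}$ and $\pi(y)=1/(y(y+1))$, the condition $H_\pi<\infty$ means $\mathbf E\ln Y_1<\infty$.

**Theorem 2** *Suppose that there is no side information, and let $p$ choose its actions independently and uniformly.*

*(a) Let $\mathcal A=\mathcal Y$ have $M\ge2$ elements and let $0<\delta<1$. There is a set $F$ with $\overline{\mathbf P}_p(F)<\delta$ such that every nonrandomized $g$ has $\mathbf P_g(F)\ge\ln M/\ln(M/\delta)$ for some stationary process.*

*(b) Let $\mathcal A=\{0,1\}$ and $\mathcal Y=\{1,2,\ldots\}$. There is a set $F$ with $\overline{\mathbf P}_p(F)=0$ and the following property. For every nonrandomized $g$ and every law $\nu$ on $\{0,1,\ldots\}$ with infinite mean, there is a stationary process for which $\lfloor\log_2Y_1\rfloor$ has law $\nu$ and $\mathbf P_g(F)=1$.*

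*(c) Let $\mathcal A=\mathcal Y=\{0,1\}$. There is a Borel set $F$ that has probability zero under $p$ for each fixed outcome sequence, while every nonrandomized $g$ has $\mathbf P_g(F)=1$ for some i.i.d. process.*

**Proof.** (a) Choose $n$ with $M^{-n}<\delta\le M^{1-n}$, and let $F=\{a_i=y_i\text{ for all }i\le n\}$. Then $\overline{\mathbf P}_p(F)=M^{-n}$. Given $g$, define $y_i=g_i(y_1^{i-1})$ for $i\le n$, and repeat this word periodically with a uniformly random phase. The resulting stationary process has $\mathbf P_g(F)\ge1/n\ge\ln M/\ln(M/\delta)$.

(b) Write $|y|=\lfloor\log_2y\rfloor$, and let $y(1),\ldots,y(|y|)$ be the binary digits of $y$ after the leading one. Let $F$ be the event that $|y_i|\ge i$ for infinitely many $i$, and that $a_i=y_i(i)$ for all such $i$. Against any opponent each match has conditional probability $1/2$, so $\overline{\mathbf P}_p(F)=0$.

Given $g$, construct $Y'_1,Y'_2,\ldots$ recursively. The lengths $|Y'_t|$ are independent with law $\nu$. For $i\le\min(t,|Y'_t|)$ put $Y'_t(i)=g_i(Y'_{t-i+1},\ldots,Y'_{t-1})$, and let any remaining digits be zero. Every shift $Y$ of this sequence has independent lengths with law $\nu$ and satisfies

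$$Y_i(i)=g_i(Y_1^{i-1})\quad\text{whenever }|Y_i|\ge i. \tag{5}$$

The Cesàro averages of the laws of these shifts are tight, and any weak limit point is stationary. It still has independent lengths with law $\nu$, and it satisfies the closed condition (5). Since $\nu$ has infinite mean, the Borel–Cantelli lemma gives $|Y_i|\ge i$ infinitely often. Thus $\mathbf P_g(F)=1$.

(c) The nonrandomized strategies form a Cantor space. Fix a continuous injection $\theta$ of this space into $(0,1)$. Let $F$ consist of the plays such that, for some $g$, the frequency of ones among the outcomes tends to $\theta(g)$ and the actions are those of $g$. Each outcome sequence is compatible with at most one action sequence in $F$, which has probability zero under $p$. On the other hand, $g$ fails almost surely on independent Bernoulli outcomes with mean $\theta(g)$. $\square$

**Remark.** COMPUTATION. At time $n$ the balancing strategy updates its $n$ copies, from the youngest to the oldest. For finite $\mathcal A$ and $\mathcal Y$ this takes $O(n|\mathcal A||\mathcal Y|)$ evaluations of the test. Lemma 2 is not constructive in general, but regret bounds usually come with an explicit test, as in Section 4.

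## 3 Derandomization by a fixed table of random numbers

The balancing strategy depends on the guarantee to be kept. We now give a construction that depends only on $p$. In this section $\mathcal Z=\mathcal X\times\mathcal Y$ is finite, with $M\ge2$ elements.

Let $U=\{U_v\}$ be independent uniform random variables on $(0,1)$, one for each finite string $v$ over $\mathcal Z$. In round $i$, the strategy $g^U$ chooses the first action at which the cumulative distribution of $p(\cdot|h,x_i)$ reaches $U_{z_1^{i-1}}$, where $h$ is the current history. Once the table $U$ has been drawn, $g^U$ is a nonrandomized strategy.

For a process chosen before the table, $g^U$ behaves like $p$ by Fubini's theorem. In the next theorem the process may be chosen with full knowledge of the table.

**Theorem 3** *Let $F$ be a Borel set of plays.*

*(a) If $\overline{\mathbf P}_p(F)=0$, then almost every table $U$ satisfies $\mathbf P_{g^U}(F)=0$ simultaneously for all stationary processes.*

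*(b) If $\overline{\mathbf P}_p(F)<\delta<1$, then there is a function $\xi(U)\ge0$ with $\mathbf E\xi(U)\le18\ln M+8$ such that $\mathbf P_{g^U}(F)\le\xi(U)/\ln(1/\delta)$ for all stationary processes.*

The order of the quantifiers is that of Bourgain's return times theorem [5]. That theorem concerns weighted ergodic averages, whereas here the property is arbitrary.

For a test $K$, let $K^U(v)$ be its value at the history produced by $g^U$ on $v$. The counterpart of Lemma 1 is the following.

**Lemma 3** *Let $S_n(U)=\sup_P\sum_{v\in\mathcal Z^n}P\{Z_1^n=v\}\ln K^U(v)$, where the supremum is over all stationary laws. Then, for every $n$,*

$$\mathbf ES_n(U)\le\ln K(\emptyset)+18\ln M+7.$$

The difficulty is that two copies which have seen the same string use the same entry of the table. We control this by grouping strings according to their periods. For a string $v$ of length $|v|$, let $\operatorname{per}(v)$ be the least $q\ge1$ such that $v_{t+q}=v_t$ for all $1\le t\le|v|-q$.

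**Lemma 4** *(i) If $w$ is a substring of $v$, then $\operatorname{per}(w)\le\operatorname{per}(v)$.*

*(ii) If $v$ occurs in a sequence at two positions $q\ge1$ apart, then $\operatorname{per}(v)\le q$.*

*(iii) If $\operatorname{per}(v)<2d$ and $w$ is a substring of $v$ with $|w|\ge4d$, then $\operatorname{per}(w)=\operatorname{per}(v)$.*

**Proof.** Parts (i) and (ii) follow from the definition. For (iii), put $q=\operatorname{per}(v)$ and $q_0=\operatorname{per}(w)\le q$. By the theorem of Fine and Wilf [9], a string of length at least $q+q_0$ with periods $q$ and $q_0$ also has period $\gcd(q,q_0)$. Hence $q_0$ divides $q$. Since $w$ contains $q$ consecutive letters of $v$, the whole of $v$ has period $q_0$. $\square$

We say that a letter $b$ *breaks* a nonempty string $v$ if $b\ne v_{|v|+1-\operatorname{per}(v)}$. When $\operatorname{per}(v)<2d$ and $|v|\ge4d$, part (iii) shows that this is equivalent to $\operatorname{per}(vb)\ge2d$.

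**Proof of Lemma 3.** Fix $n$ and $\epsilon>0$. The $n$-dimensional marginals of stationary laws have a countable dense subset. We may therefore choose, measurably in $U$, a stationary law $P_U$ that attains the supremum within $\epsilon$. Let the doubly infinite process $Z$ have conditional law $P_U$ given $U$. It suffices to bound $\mathbf E\ln K^U(Z_1^n)$.

Put $r(vb)=K^U(vb)/K^U(v)$. This ratio depends only on $U_v$ and on the entries at the proper prefixes of $v$. By (1), its conditional mean given all entries other than $U_v$ is at most 1. All logarithms of such ratios below are integrable, because $K^U(v)\ge1$, $\mathbf EK^U(v)\le K(\emptyset)$, and only finitely many strings occur.

For $j\ge0$ write $d=2^j$ and $m_0=4d+d^2$, and define

$$\mathcal V_j=\{v:\ |v|<n,\ d\le\operatorname{per}(v)<2d\}.$$

Let $\mathcal F_j$ be generated by the entries indexed by $\mathcal V_0\cup\cdots\cup\mathcal V_j$, with $\mathcal F_{-1}$ trivial. A pair $(v,b)$ with $v\in\mathcal V_j$ has *level* $j$. It is *exceptional* if $|v|\ge m_0$ and $b$ breaks $v$, and *ordinary* otherwise. Then

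$$\ln K^U(Z_1^n)-\ln K(\emptyset)=\sum_{i=1}^n\ln r(Z_1^i)=\sum_{j\ge0}(G_j+G'_j), \tag{6}$$

where $G_j$ and $G'_j$ collect the terms for which $(Z_1^{i-1},Z_i)$ is, respectively, an ordinary and an exceptional pair of level $j$.

*Exceptional terms.* By conditional stationarity, $\mathbf EG'_j=\mathbf E\sum_m\ln r(Z_{-m}^0)$, where the sum is over those $m$ for which $(Z_{-m}^{-1},Z_0)$ is exceptional of level $j$. By Lemma 4(iii), these $m$ form an interval starting at $m_0$, if there are any. Let $B_t$ be the event that $(Z_{t-m_0}^{t-1},Z_t)$ is exceptional of level $j$. The sum is empty outside $B_0$.

On $B_t$ we have $\operatorname{per}(Z_{t-4d}^t)\ge2d$. If $t<t'\le t+d^2$, then this string is a substring of $Z_{t'-m_0}^{t'-1}$, so $B_{t'}$ cannot occur. Conditional stationarity now gives $\mathbf P\{B_0|U\}\le d^{-2}$.

On $B_0$ the sum has the form

$$\ln\prod_{m=m_0}^{m_1}r(v^{(m)}b), \tag{7}$$

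where $v^{(m)}$ consists of the last $m$ letters of a left-infinite sequence of period less than $2d$. There are at most $M^{2d+1}$ choices of this sequence and of $b$. For each choice, the product is a nonnegative supermartingale in $m_1$ starting from 1, if the entries are revealed in order of the length of their index.

Let $D=D(U)\ge0$ be the maximum of (7) over all these choices and all $m_1<n$, including the empty product. Ville's maximal inequality gives $\mathbf P\{D>t\}\le M^{2d+1}e^{-t}$. Hence

$$\mathbf EG'_j\le\mathbf E\big[D\,\mathbf P\{B_0|U\}\big]\le\frac{(2d+1)\ln M+1}{d^2}. \tag{8}$$

*Ordinary terms.* We consider $d$ consecutive copies together. For a fixed sequence $z=z_1z_2\cdots$, define

$$\Pi_t(z)=\prod r(z_s^m),$$

where the product is over all $1\le s\le d$ and $s\le m\le t$ such that $(z_s^{m-1},z_m)$ is ordinary of level $j$. The product is constant for large $t$, and we denote its final value by $\Pi_\infty(z)$. By conditional stationarity,

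$$d\,\mathbf EG_j=\mathbf E\ln\Pi_\infty(Z). \tag{9}$$

By Lemma 4(ii), the strings $z_s^{m-1}\in\mathcal V_j$ with $s\le d$ are distinct for distinct pairs $(s,m)$. Start from $\mathcal F_{j-1}$, and at step $t$ reveal the entries of those strings with $m=t$. Each new factor depends on one new entry and on entries already revealed, since prefixes have no larger period. Different new factors use different new entries. Thus, for fixed $z$, $\Pi_t(z)$ is a nonnegative supermartingale with $\Pi_0(z)=1$ and initial $\sigma$-field $\mathcal F_{j-1}$.

For $w\in\mathcal Z^{5d}$ define the $\mathcal F_j$-measurable variable

$$\Lambda(w)=\max\{\ln\Pi_\infty(z):\ z_1^{5d}=w\}.$$

We claim that few continuations of $w$ matter. Let $z^*$ extend $w$ by continuing $w_{d+1}^{5d}$ with its least period. Suppose that $z$ extends $w$ and first differs from $z^*$ at time $t>5d$. If $s\le d$, $m>5d$, and $z_s^{m-1}\in\mathcal V_j$, then by Lemma 4(iii) this string has the same least period as $w_{d+1}^{5d}$. Consequently there are no factors with $m>t$, and in any factor with $m=t$ the letter $z_t$ breaks $z_s^{t-1}$.

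If $t\ge5d+d^2$, then all pairs of level $j$ with $m=t$ are exceptional, so $\Pi_\infty(z)=\Pi_{t-1}(z^*)$. Otherwise $\Pi_\infty(z)=\Pi_t(z)$, and there are at most $(d^2-1)(M-1)$ possibilities for $z_1^t$. It follows that $e^{\Lambda(w)}$ is bounded by the largest value ever taken by one of at most $Md^2$ fixed supermartingales. Therefore $\mathbf P\{\Lambda(w)>t|\mathcal F_{j-1}\}\le Md^2e^{-t}$, and

$$\mathbf E\{e^{\Lambda(w)/2}|\mathcal F_{j-1}\}\le\int_0^\infty\min(1,Md^2/s^2)\,ds=2d\sqrt M. \tag{10}$$

We now account for the dependence of $W=Z_1^{5d}$ on the table, using the information bound for selection bias (compare Russo and Zou [18]). Let $Q(w)=\mathbf P\{W=w|\mathcal F_j\}$ and $Q'(w)=\mathbf P\{W=w|\mathcal F_{j-1}\}$. By Jensen's inequality and (10),

$$\mathbf E\ln\frac{e^{\Lambda(W)/2}Q'(W)}{Q(W)}\le\ln\mathbf E\sum_wQ'(w)e^{\Lambda(w)/2}\le\ln(2d\sqrt M).$$

With $H(\cdot|\cdot)$ denoting conditional entropy, this reads

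$$\mathbf E\Lambda(W)\le2\big(H(W|\mathcal F_{j-1})-H(W|\mathcal F_j)\big)+\ln(4Md^2). \tag{11}$$

*Summing over the levels.* Put

$$e_j=\frac{H(Z_1^{5\cdot2^j}|\mathcal F_j)}{5\cdot2^j}\ge0,\qquad e_{-1}=\ln M.$$

The process is stationary given $\mathcal F_{j-1}$. For $j\ge1$, splitting $W$ into two halves therefore gives $H(W|\mathcal F_{j-1})\le5d\,e_{j-1}$. The same inequality is trivial for $j=0$. By (9) and (11),

$$\mathbf EG_j\le10(e_{j-1}-e_j)+2^{-j}\big(\ln M+(j+1)\ln4\big).$$

The entropy terms telescope, so $\sum_j\mathbf EG_j\le12\ln M+4\ln4$. By (8), $\sum_j\mathbf EG'_j\le\frac{16}3\ln M+\frac43$. Substituting in (6) and letting $\epsilon\to0$ proves the lemma. $\square$

**Proof of Theorem 3.** Use the tests from the proof of Theorem 1, with $\lambda=1/\delta$ in part (b). In both cases $K(\emptyset)\le2$. Let $\xi(U)=\liminf_nS_n(U)$. Fatou's lemma and Lemma 3 give $\mathbf E\xi(U)\le18\ln M+8$. For each fixed table and each stationary law $P$, Fatou's lemma also gives

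$$\mathbf E_P\liminf_{n\to\infty}\ln K^U(Z_1^n)\le\xi(U).$$

On $F$ the lower limit is infinite in case (a), and at least $\ln(1/\delta)$ in case (b). $\square$

The conclusion extends beyond stationarity. Let $T$ be the left shift. A law $P$ on $\mathcal Z^{\mathbb N}$ is *asymptotically mean stationary* if there is a stationary law $P^*$ such that $n^{-1}\sum_{k<n}P(T^{-k}B)\to P^*(B)$ for every Borel set $B$; see Gray and Kieffer [10]. Finite-state hidden Markov processes with arbitrary initial distributions are examples.

**Corollary 2** *If $\overline{\mathbf P}_p(F)=0$, then almost every table satisfies $\mathbf P_{g^U}(F)=0$ simultaneously for all asymptotically mean stationary processes.*

**Proof.** Let $E_U$ be the set of data sequences on which the play of $g^U$ lies in $F$. Fix a string $w$ and condition on the entries at its proper prefixes. This fixes a history that some opponent reaches with positive probability, so the failure probability from that history is zero. The entries $U_{wv}$ form a fresh table. By Theorem 3, almost surely the set $\{z:wz\in E_U\}$ is null for every stationary law.

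The same then holds for the union $B$ of these sets over all $w$. Since $E_U\subset T^{-k}B$ for every $k$, we get $P(E_U)\le P^*(B)=0$. $\square$

**Remark.** INDEXING BY TIME. Theorem 3 fails if one fixes a single random number for each time instant. Let $p$ toss fair coins, so that fixing them gives a fixed sequence $a_1,a_2,\ldots$. Put $n_k=100^k$, and take independent Bernoulli outcomes with mean $\sum_{k\ge1}2a_{n_k}3^{-k}$. Estimate $a_{n_k}$ from the $k$th ternary digit of the point of the Cantor set nearest to the average of $Y_1^{n_k-1}$. By Chebyshev's inequality and the Borel–Cantelli lemma, the estimate is eventually always right. Under $p$, this event has probability zero against every opponent.

## 4 Prediction of real valued processes

By Theorem 2(b), arbitrary guarantees cannot be kept for arbitrary real valued outcomes. We now show that regret bounds can. Let $\mathcal Y$ be any Polish space, let $\mathcal A=\{1,\ldots,N\}$ with $N\ge2$, and let $\ell:\mathcal A\times\mathcal Y\to[0,1]$ be Borel. The average loss of a strategy with actions $a_i$ is

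$$L_n=\frac1n\sum_{i=1}^n\ell(a_i,y_i).$$

Let $f^{(1)},f^{(2)},\ldots$ be Borel nonrandomized strategies, the experts, and let $q_k>0$ be weights with sum 1. For a history of length $n$, write $R_{n,k}=n(L_n-L_n(f^{(k)}))$. With $\eta_j=2^{-j}$ for $j\ge1$, define

$$w_{n,k,j}=\frac{q_k}{j(j+1)}\,e^{\eta_jR_{n,k}-n\eta_j^2},\qquad V_n=\sum_{k,j}w_{n,k,j}.$$

In round $n+1$, let $p$ follow expert $k$ with probability proportional to $\sum_j\eta_jw_{n,k,j}$. This is a variant of the algorithm of Koolen and van Erven [14]. For $m\ge0$ let $\tau_m$ be the first $n$ with $V_n\ge4^m$, and put

$$K_n=\sum_{m\ge0}2^{-m}V_{\min(n,\tau_m)}.$$

The last outcome enters $K_n$ only through the loss vector $t=(\ell(a,y_n))_{a\le N}$, and the formula makes sense for every $t\in[0,1]^N$. Let $g$ be the balancing strategy in which the sum in (2) runs over the vertices $t\in\{0,1\}^N$, with $\pi$ uniform.

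**Theorem 4** *For every stationary process there is a random variable $\xi\ge0$ with $\mathbf E\xi\le(2N+4)\ln2$ such that, for all $n$ and $k$,*

$$L_n(g)\le L_n(f^{(k)})+3\sqrt{\frac{\ln(1/q_k)+2\ln(2+\log_2n)+\xi}{n}}.$$

**Proof.** For $|s|\le1$ and $0<\eta\le1/2$ we have $e^{\eta s-\eta^2}\le1+\eta s$. Fix a loss vector for round $n+1$. Let $t^{(k)}$ be the loss of expert $k$, and let $\bar t$ be the mean loss of $p$. The $p$-average of $V_{n+1}$ is at most

$$\sum_{k,j}w_{n,k,j}\big(1+\eta_j(\bar t-t^{(k)})\big)=V_n,$$

by the definition of $p$. Hence $K$ satisfies (1) for every loss vector. Also $K_0=2$, and $K\ge1$ because $\tau_0=0$.

As a function of the last loss vector, $K$ is a sum of exponentials of affine functions, so $\ln K$ is convex. The left-hand side of (3) is therefore convex in that vector. It is at most $N\ln2$ at the vertices, and hence on the whole cube. The proof of Lemma 1 now gives $\mathbf E\ln K_n\le(N+1)\ln2$.

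If $4^m\le\max_{i\le n}V_i<4^{m+1}$, then $K_n\ge2^m$. Thus $\max_{i\le n}V_i\le4K_n^2$. By monotone convergence, $\xi=\ln\sup_nV_n$ has mean at most $(2N+4)\ln2$.

Let $A=\ln(1/q_k)+2\ln(2+\log_2n)+\xi$, and note that $A>1$. Since $w_{n,k,j}\le e^\xi$,

$$R_{n,k}\le n\eta_j+A/\eta_j\qquad\text{for }1\le j\le1+\log_2n.$$

If $\sqrt{A/n}<1/2$, one of these $j$ satisfies $\frac12\sqrt{A/n}<\eta_j\le\sqrt{A/n}$, which gives $R_{n,k}\le3\sqrt{An}$. Otherwise $R_{n,k}\le n\le2\sqrt{An}$. $\square$

We return to the guessing problem of [11] and [12]. Let $\mathcal A=\mathcal Y=\{0,1\}$ and $\ell(a,y)=I_{\{a\ne y\}}$, with no side information, and put

$$R^*=\mathbf E\min_{y}\mathbf P\{Y_0=y|Y_{-\infty}^{-1}\}.$$

For each $m\ge0$, take as experts all $2^{2^m}$ functions of the last $m$ bits, each with weight $2^{-m-1-2^m}$. These experts guess 0 in the first $m$ rounds.

**Corollary 3** *The resulting nonrandomized strategy satisfies $L_n(g)\to R^*$ almost surely for every stationary ergodic process. For every stationary process and every $m$, its average loss exceeds that of the best rule of order $m$ in hindsight by at most $O(\sqrt{\ln\ln n/n})$, almost surely. For every stationary Markov process of order $m$,*

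$$\mathbf EL_n(g)\le R^*+\frac mn+3\sqrt{\frac{2^{m+1}+2\ln(2+\log_2n)+6}{n}}.$$

**Proof.** Experts of order $m$ have $\ln(1/q_k)\le2^{m+1}$, and $\mathbf E\xi<6$. The last two claims follow from Theorem 4 and Jensen's inequality. For an ergodic process, the average loss of each expert converges to its error probability, and the infimum of these probabilities is $R^*$ by martingale convergence. Hence $\limsup_nL_n(g)\le R^*$. Algoet [1] proved that $\liminf_nL_n\ge R^*$ almost surely for every strategy. $\square$

The order $\sqrt{\ln\ln n/n}$ cannot be improved. On fair coin tosses the mistakes of any strategy are fair coin tosses, while one of the two constant experts has average loss at most $1/2$.

For the expected loss, the cost of not randomizing is much smaller. In the next theorem the randomization of $p$ is independent of the process.

**Theorem 5** *(a) For every randomized strategy $p$ there is a nonrandomized strategy $g$ such that, for every Borel loss with values in $[0,1]$, every stationary process, and every $n$,*

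$$|\mathbf EL_n(g)-\mathbf EL_n(p)|\le\frac{(N-1)^2}{Nn}.$$

*(b) Let $\mathcal Y=\{0,1\}^N$ and $\ell(a,y)=y(a)$, with no side information. For every $n$ there is a strategy $p$, drawing its actions from a fixed distribution, such that every nonrandomized $g$ satisfies, for some stationary ergodic process,*

$$\mathbf EL_n(g)-\mathbf EL_n(p)\ge\frac{\min(\lfloor N/2\rfloor,n)}{2n}.$$

*For $N=2$ both bounds equal $1/(2n)$.*

**Proof.** (a) Let $\bar p(z_1^{i-1},x_i)\in\mathbb R^N$ be the distribution of the $i$th action of $p$ on the given data, and let $\mathbf e_a$ be the $a$th unit vector. We round these distributions greedily across starting times, as in the chairman assignment problem [20]. Define recursively

$$c=\Delta(z_2^{n-1},x_n)+\bar p(z_1^{n-1},x_n),\qquad \Delta(z_1^{n-1},x_n)=c-\mathbf e_a,$$

where $a=g_n(z_1^{n-1},x_n)$ is the first index of a largest coordinate of $c$. For $n=1$ the first term of $c$ is zero.

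By induction the coordinates of $\Delta$ sum to zero, so $c_a\ge1/N$. It follows, again by induction, that every coordinate of $\Delta$ is at least $-(1-1/N)$. At most $N-1$ coordinates are negative. Thus the negative parts, and likewise the positive parts, sum to at most $(N-1)^2/N$. Shifting round $i$ to time $n$ for each $i\le n$, stationarity gives

$$n\big(\mathbf EL_n(p)-\mathbf EL_n(g)\big)=\mathbf E\sum_a\Delta_a(Z_1^{n-1},X_n)\,\ell(a,Y_n),$$

and (a) follows.

(b) Let $k=\min(\lfloor N/2\rfloor,n)$. Put $\theta_1=n-k+1/2$, $\theta_2=\cdots=\theta_{2k}=1/2$, and $\theta_a=0$ for $a>2k$. These numbers sum to $n$. Let $p$ choose action $a$ with probability $\theta_a/n$. Given $g$, generate outcomes by the recursion

$$c_t(a)=\big|\{1\le i\le n:\ g_i(y_{t-i+1}^{t-1})=a\}\big|,\qquad y_t(a)=I_{\{c_t(a)>\theta_a\}}.$$

The recursion is time-homogeneous and has finitely many states, so it has a doubly infinite periodic solution. The integers $c_t(a)$ also sum to $n$, and therefore

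$$\sum_a(c_t(a)-\theta_a)\,y_t(a)=\frac12\sum_a|c_t(a)-\theta_a|\ge\frac k2.$$

Give the periodic solution a uniformly random phase. The resulting process is stationary and ergodic, and the mean of the left-hand side is $n(\mathbf EL_n(g)-\mathbf EL_n(p))$. $\square$

**Corollary 4** *In the setting of Theorem 5(b), let $L_n(a)$ be the average loss of the constant action $a$. Then, up to absolute constant factors,*

$$\inf_g\ \sup\ \mathbf E\Big[L_n(g)-\min_aL_n(a)\Big]\asymp\min\left\{1,\ \sqrt{\frac{\ln N}n}+\frac Nn\right\},$$

*where the infimum is over nonrandomized strategies and the supremum is over stationary processes.*

**Proof.** Randomized exponential weighting has expected regret at most $\sqrt{\ln N/(2n)}$ on every sequence [6]. Theorem 5(a) then gives the upper bound.

In Theorem 5(b) we have $\mathbf EL_n(p)\ge\mathbf E\min_aL_n(a)$, which gives a lower bound of order $\min(1,N/n)$. If instead all losses are independent fair bits, every strategy has expected loss $1/2$. The standard lower bound for binomial tails gives $\mathbf E\min_aL_n(a)\le1/2-c\min(1,\sqrt{\ln N/n})$ for an absolute constant $c>0$. The larger of these two lower bounds has the stated order. $\square$

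**Remark.** THE PRICE OF NOT RANDOMIZING. By the same proof, the minimax regret of randomized strategies has order $\min(1,\sqrt{\ln N/n})$. On stationary data, randomization therefore gains at most a constant factor as long as $N=O(\sqrt{n\ln n})$. Nonrandomized strategies can make the regret vanish uniformly over stationary processes exactly when $N=o(n)$, whereas on arbitrary sequences they cannot do so even for $N=2$.
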